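# A SHORT CONVERGENCE PROOF FOR MULTIPROPORTIONAL AND MODIFIED FRIEDLANDER ADJUSTMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Willekens, Pór, and Raquillet proposed two dual algorithms for fitting a three-dimensional array to its two-dimensional margins. Their main theorem asserts that the Lagrange multipliers converge to an optimal solution of the dual problem. We give a short, self-contained proof under their assumptions: the initial estimates and some feasible array are strictly positive on the cells to be estimated.

The proof rests on the fact that, near the limit, each step is an orthogonal projection to first order. It treats both algorithms together, allows any admissible starting point, and shows that convergence is geometric. Existence, uniqueness, and positivity of the optimal array, and its expression in terms of the multipliers, follow as consequences.

---

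Migration flows by origin, destination, and age must often be reconstructed from tables that record only two of these characteristics at a time. The usual method is to adjust a first estimate to each table in turn and to repeat the cycle. Every adjustment disturbs the totals fitted before it. Does the process settle down? And do the adjustment factors settle down too, although many different sets of factors describe the same array?

Willekens, Pór, and Raquillet (1979), cited below as WPR, assert that the answer to both questions is yes when a strictly positive feasible array exists. Their Theorem 4 concerns the I-divergence, and their Theorem 5 a modified chi-square distance. We prove both theorems from two short lemmas of elementary analysis. The ingredients are classical. Our contribution is an arrangement of them that needs neither duality theory nor the chain of quantitative estimates used in recent proofs.

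Section 1 sets out the two problems. Section 2 describes the algorithms and states the theorems. Section 3 compares the argument with earlier ones, and Section 4 concludes. The proofs are in Appendix A.

## 1. PROBLEM FORMULATION

### 1.1 The Constraints

Let $\Gamma$ be the finite, nonempty set of cells $\gamma=(i,j,k)$ to be estimated. Its shape is arbitrary. All other cells have known values, which we subtract from the prescribed margins.

A *line* is a nonempty set consisting of all cells of $\Gamma$ with two given indices. The lines form three families, according to whether $(i,j)$, $(i,k)$, or $(j,k)$ is given. Each family is a partition of $\Gamma$. Lines from different families are regarded as distinct even if they contain the same cells. If $b_S$ is the total prescribed for the line $S$, an array $m\geq 0$ on $\Gamma$ is *feasible* when

$$\sum_{\gamma\in S} m_\gamma=b_S \qquad\text{for every line } S. \tag{1.1}$$

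We use the hypotheses of WPR throughout.

**Assumption (P).** The initial estimates satisfy $m^o_\gamma>0$ on $\Gamma$, and there is a feasible array $p$ with $p_\gamma>0$ on $\Gamma$.

A pair of indices with no cell in $\Gamma$ gives the constraint $0=0$. Its multiplier does not enter the dual function and is left unchanged.

### 1.2 The Distance Measures

The estimate is the feasible array that minimizes one of two distances.

(i) *Multiproportional adjustment* uses

$$D_1(m)=\sum_{\gamma} m_\gamma\ln\frac{m_\gamma}{m^o_\gamma},\qquad 0\ln 0=0 .$$

(ii) *Modified Friedlander adjustment* uses

$$D_2(m)=\frac12\sum_{\gamma}\frac{(m_\gamma-m^o_\gamma)^2}{m_\gamma},$$

with the value $+\infty$ if some $m_\gamma$ vanishes.

Both functions are strictly convex where they are finite.

## 2. SOLUTION OF THE TWO ADJUSTMENT PROBLEMS

### 2.1 Duality Results

Attach a multiplier $y_S$ to each line. In the three families, WPR call these $\lambda_{ij}$, $\nu_{ik}$, and $\zeta_{jk}$. Write $\mathbf 1_S\in\mathbb R^\Gamma$ for the indicator of $S$ and $\mathbf 1$ for the array of ones, and put

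$$t(y)=\mathbf 1+\sum_S y_S\mathbf 1_S ,\qquad\text{that is,}\qquad t_{ijk}=1+\lambda_{ij}+\nu_{ik}+\zeta_{jk}.$$

The two problems differ only in an interval $T$ and a function $\psi$ on it:

| Problem | $T$ | $\psi(t)$ | $\varphi(t)=-\psi'(t)$ |
|---|---|---|---|
| Multiproportional | $\mathbb R$ | $e^{-t}$ | $e^{-t}$ |
| Modified Friedlander | $(0,\infty)$ | $-2\sqrt t$ | $1/\sqrt t$ |

In both cases $\varphi'<0$, and $\varphi$ maps $T$ onto $(0,\infty)$. We call $y$ *admissible* if $t(y)\in T^\Gamma$. For admissible $y$, define

$$m_\gamma(y)=m^o_\gamma\,\varphi\big(t_\gamma(y)\big),\qquad L(y)=\sum_\gamma m^o_\gamma\,\psi\big(t_\gamma(y)\big)+\sum_S b_Sy_S .$$

Up to an additive constant, $L$ is the dual function $L_1$ or $L_2$ of WPR. Since $b_S=p\cdot\mathbf 1_S$, we have

$$L(y)=f\big(t(y)\big)-p\cdot\mathbf 1,\qquad\text{where}\quad f(t)=\sum_\gamma\big[\,p_\gamma t_\gamma+m^o_\gamma\psi(t_\gamma)\,\big]. \tag{2.1}$$

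WPR minimize $L$ subject to $\lambda_{11}=1$. This normalization does not change the optimal value, because adding a constant to every $\lambda_{ij}$ and subtracting it from every $\nu_{ik}$ preserves $t(y)$.

**Theorem 1** (Theorems 1 to 3 of WPR). *Under (P), each of the two adjustment problems has a unique optimal array $\hat m$, which is strictly positive on $\Gamma$. The function $L$ attains its minimum over the admissible multipliers, and $\hat m=m(y)$ for every minimizer $y$.*

### 2.2 Solution Algorithms

Both algorithms have the following form. To *fit* a line $S$ is to change $y_S$ alone so that $\sum_{\gamma\in S}m_\gamma(y)=b_S$.

*Step 0.* Choose an admissible $y$.

*Step 1.* Fit every line of the first family except the one with $(i,j)=(1,1)$.

*Step 2.* Fit every line of the second family.

*Step 3.* Fit every line of the third family, and return to Step 1.

Let $y^{(s)}$ denote the multipliers after $s$ of the fitting steps.

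**Theorem 2** (Theorems 4 and 5 of WPR). *Assume (P). For either problem and any admissible $y^{(0)}$, every step is uniquely defined, and $y^{(s)}$ converges to an admissible minimizer $y^*$ of $L$. Moreover, $|y^{(s)}-y^*|=O(q^s)$ for some $0<q<1$.*

Two points in the text of WPR call for comment.

(i) Their dual functions use the margins with the fixed cells subtracted, while their printed update formulas omit the bars that denote this subtraction. We use the reduced margins in both places.

(ii) The multiplier $\lambda_{11}$ keeps its starting value. WPR start the first algorithm with all multipliers equal to 1 and the second with all equal to 0, so the second limit is normalized by $\lambda_{11}=0$. Theorem 2 covers either normalization.

## 3. THE PRESENT PROOF AND EARLIER PROOFS: A COMPARISON

### 3.1 The Difficulty

WPR deduce convergence from their Lemma 3, which says that the normalized dual functions have no direction of recession. That lemma is false. Adding a constant to every $\nu_{ik}$ and subtracting it from every $\zeta_{jk}$ changes neither $\lambda_{11}$ nor $L$. The set of dual solutions is therefore unbounded, and one must prove that the multipliers do not drift along it.

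For the same reason, the short classical proofs that the fitted *arrays* converge (Bregman 1967, Csiszár 1975) do not by themselves give Theorem 2.

### 3.2 Earlier Proofs

Convergence of multipliers, with a geometric rate, is not a new conclusion. Iusem (1991) studied dual convergence and the local rate of Bregman's method. Luo and Tseng (1992) proved geometric convergence of coordinate descent for a class of functions with unbounded level sets, and applied it to the dual iterates of matrix balancing and entropy optimization. Both papers treat harder problems that include inequality constraints.

The simplest earlier route we know is that of Carlier (2022), who used the analysis of Beck and Tetruashvili (2013) for one-dimensional margins. Eckstein and Lakhal (2025) extended it to overlapping constraints and general divergences, as is needed here. In their numbering, the argument establishes:

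(i) strong convexity of the dual function on a quotient space (Lemma 3.5 and Theorem 3.11);

(ii) a Polyak–Łojasiewicz inequality (Corollary 3.12);

(iii) a Lipschitz bound, and from it a bound on the gradient by the displacement over one cycle (Lemmas 3.13 and 3.14);

(iv) a bound on that displacement by the decrease of the dual function (Lemma 3.14).

Together these give geometric convergence of the dual values, and convergence of the multipliers then follows by using (iv) again. Strong duality, existence of a minimizer, and boundedness of the sums $t(y^{(s)})$ are assumed there and must be supplied separately.

Our proof retains the boundedness check. It replaces (i) to (iv) by a subsequence argument and one first-order expansion at the limit. The minimizer and the duality formula are consequences of convergence. The price is that we work in finite dimension and obtain no explicit constants, which does not affect the theorems of WPR.

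### 3.3 Sources of the Ideas

Haberman (1974) viewed proportional fitting as cyclic ascent in the logarithms of the cell values. These are essentially our variables $t$.

Lemma 1 below is a known type of result for block coordinate descent (Grippo and Sciandrone 2000, Tseng 2001). Its proof uses the observation that a differentiable convex function has a constant gradient on a solution set (Mangasarian 1988).

Lemma 2 uses linearization at the solution, a standard device (Ortega and Rheinboldt 1970) that Soules (1991) applied to matrix balancing. Related local analyses appear in Oseledets et al. (2018) for minimization over subspaces, and in Kostic and Salzo (2021) for Bregman projections with greedy or random control. The fact we use about products of projections is also classical (see Halperin 1962).

None of these results is invoked in Appendix A.

## 4. CONCLUSION AND FURTHER RESEARCH

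The redundancy among the multipliers disappears in the variables $t$, where the dual function is strictly convex. There a cycle acts, to first order, as a product of orthogonal projections with no common fixed direction. The steps are therefore summable, and this excludes drift in the multipliers.

The proof uses only that each family of lines partitions $\Gamma$. Under (P), it applies equally to any finite list of at least two partitions treated in a fixed cyclic order. This includes the RAS method, the 2F, 1FE, and 3E problems of WPR, and arrays of higher dimension.

If every feasible array has a zero in $\Gamma$, the dual minimum is not attained. A description of the multipliers in that case would require a different argument.

## APPENDIX A: PROOFS OF THEOREMS 1 AND 2

### The General Procedure

Let $f$ be any convex, continuously differentiable function on an open convex set $\Omega\subset\mathbb R^d$. Let $W_1,\dots,W_r$ be subspaces with sum $V$, which need not be direct, and put $W_{s+r}=W_s$. Cyclic minimization along these subspaces produces points $t^{(s)}\in\Omega$ with

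$$t^{(s)}-t^{(s-1)}\in W_s,\qquad \nabla f(t^{(s)})\perp W_s\qquad (s\geq1). \tag{A1}$$

For any such sequence, convexity gives

$$f(t^{(s-1)})\ \geq\ f(t^{(s)})+\nabla f(t^{(s)})\cdot\big(t^{(s-1)}-t^{(s)}\big)\ =\ f(t^{(s)}). \tag{A2}$$

**Lemma 1.** *If a sequence satisfies (A1) and stays in a compact subset of $\Omega$, then $\nabla f\perp V$ at each of its cluster points.*

*Proof.* Let $z_0$ be a cluster point. Choose a subsequence of indices $s$, all congruent modulo $r$, along which $(t^{(s)},\dots,t^{(s+r)})$ converges to some $(z_0,\dots,z_r)$. After a cyclic renumbering of the subspaces, (A1) and (A2) give, for $e=1,\dots,r$,

$$z_e-z_{e-1}\in W_e,\qquad \nabla f(z_e)\perp W_e,\qquad f(z_e)=f(z_{e-1}).$$

The convex function $z\mapsto f(z)-\nabla f(z_e)\cdot z$ is minimal at $z_e$ and takes the same value at $z_{e-1}$. Its gradient therefore vanishes at $z_{e-1}$, that is, $\nabla f(z_{e-1})=\nabla f(z_e)$. Hence $\nabla f(z_0)$ is orthogonal to every $W_e$. ∎

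**Lemma 2.** *Suppose in addition that $f$ is twice differentiable with positive definite Hessian. Then $f$ has a unique minimizer $t^*$ on $\Omega\cap(t^{(0)}+V)$, and $|t^{(s)}-t^*|=O(q^s)$ for some $0<q<1$.*

*Proof.* By Lemma 1, every cluster point minimizes $f$ on this set. By strict convexity there is only one minimizer $t^*$, so $u_s=t^{(s)}-t^*\in V$ tends to zero.

Let $H$ be the Hessian at $t^*$. Give $V$ the inner product $u\cdot Hv$, with norm $\|\cdot\|$. In this inner product, let $P_s$ be the orthogonal projection of $V$ with kernel $W_s$. Since $u_s-u_{s-1}\in W_s$, we have

$$u_s=P_su_{s-1}+w_s, \tag{A3}$$

where $w_s=u_s-P_su_s$ is the component of $u_s$ in $W_s$. Take the dot product of $w_s$ with the expansion

$$\nabla f(t^{(s)})-\nabla f(t^*)=Hu_s+o(\|u_s\|).$$

The left side gives zero, by (A1) and Lemma 1, and $w_s\cdot Hu_s=\|w_s\|^2$. Thus $\|w_s\|=o(\|u_s\|)$. By (A3), $\|u_s\|\leq2\|u_{s-1}\|$ for large $s$. Applying (A3) $r$ times, we obtain, for multiples $s$ of $r$,

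$$u_{s+r}=Pu_s+o(\|u_s\|),\qquad P=P_r\cdots P_1 . \tag{A4}$$

An orthogonal projection shortens every vector that it moves. So if $\|Pu\|=\|u\|$, then $u$ is fixed by $P_1,\dots,P_r$ in turn. It is then orthogonal to $W_1+\dots+W_r=V$, and $u=0$. As $V$ is finite-dimensional, $\|P\|<1$.

By (A4), every sufficiently late cycle reduces $\|u_s\|$ by a fixed factor less than 1. The intermediate terms are controlled by $\|u_s\|\leq2\|u_{s-1}\|$. ∎

### Proof of Theorem 2

Take $f$ from (2.1), $\Omega=T^\Gamma$, and $t^{(s)}=t(y^{(s)})$. Then $\nabla f(t(y))=p-m(y)$, and the Hessian is diagonal with entries $-m^o_\gamma\varphi'(t_\gamma)>0$.

(i) *The algorithm satisfies (A1).* As $y_S$ increases through its admissible values, $\sum_{\gamma\in S}m_\gamma(y)$ decreases continuously and strictly from $+\infty$ to $0$. Since $b_S>0$, each line can be fitted in exactly one way. The lines of one family are disjoint, so these fits do not interfere with each other.

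The equation for fitting $S$ is $\mathbf 1_S\cdot\nabla f=0$. Hence (A1) holds with $r=3$, where $W_e$ is spanned by the indicators of the lines fitted in Step $e$.

The indicators in each family add up to $\mathbf 1$. Thus $\mathbf 1\in W_2$, and the indicator omitted in Step 1 lies in $W_1+W_2$. Consequently $V$ contains every $\mathbf 1_S$ and every $t(y)$.

(ii) *The sequence stays in a compact subset of $\Omega$.* Each term of $f$ is bounded below and tends to $+\infty$ as $t_\gamma\to+\infty$. By (A2), each $t^{(s)}_\gamma$ is therefore bounded above.

A step either leaves $m_\gamma(y)$ unchanged or makes it one of the positive terms of a sum equal to some $b_S$. Hence $\varphi(t^{(s)}_\gamma)\leq M$ for some constant $M>0$, and so $t^{(s)}_\gamma\geq\varphi^{-1}(M)\in T$.

(iii) *The multipliers converge.* By Lemma 2, $t^{(s)}$ converges geometrically to the unique minimizer $t^*$ of $f$ on $\Omega\cap V$. The lines fitted in one step are disjoint and nonempty, so

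$$\max_S\big|y^{(s)}_S-y^{(s-1)}_S\big|=\max_\gamma\big|t^{(s)}_\gamma-t^{(s-1)}_\gamma\big|=O(q^s).$$

Summing, we find that $y^{(s)}$ has a limit $y^*$, with error $O(q^s)$. Since $t(y^*)=t^*\in\Omega$, the limit is admissible, and by (2.1) it minimizes $L$. ∎

### Proof of Theorem 1

Run the algorithm from $y^{(0)}=0$, and let $y^*$ and $t^*$ be as above. By (2.1), every minimizer $y$ of $L$ has $t(y)=t^*$. All minimizers therefore give the same strictly positive array $\hat m=m(y^*)$. This array is feasible, because $p-\hat m=\nabla f(t^*)\perp V$.

Direct differentiation gives

$$\nabla D_1(\hat m)=\mathbf 1-t^*\qquad\text{or}\qquad\nabla D_2(\hat m)=\tfrac12(\mathbf 1-t^*),$$

according to the problem. In either case the gradient lies in $V$, while $m-\hat m\perp V$ for every feasible $m$. By strict convexity, every feasible $m\neq\hat m$ has a larger distance than $\hat m$. ∎

### Remark on the General Procedure of WPR

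Lemma 1 also yields the general result that WPR state as their Lemma 2. There $f$ is closed, proper, and convex, has no direction of recession, and is continuously differentiable at every point of its domain, which is therefore open.

The closed convex set $\{f\leq f(t^{(0)})\}$ is then compact. Otherwise it would contain a half-line, whose direction would be one of recession. By (A2), the iterates stay in this set. Taking the coordinate blocks for the $W_e$, we conclude from Lemma 1 that every cluster point minimizes $f$, and hence that $f(t^{(s)})\to\inf f$.
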